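# The Exact Second-Order Regret of Active Learning in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner divides $n$ samples among $K$ unknown distributions and is judged by the largest mean squared error of the $K$ empirical means. Carpentier et al. bounded the regret against the best static allocation by $\tilde O(n^{-3/2})$. They asked for a lower bound, and for the role played by the shape of the distributions. We answer both questions for sub-Gaussian arms. A three-stage strategy has regret $\Sigma\Phi/n^2+O(n^{-9/4})$, where $\Sigma$ is the sum of the variances and $\Phi$ is an explicit function of the skewnesses, kurtoses and optimal proportions. No strategy has a smaller constant in the local minimax sense. For Gaussian arms $\Phi=2(K-1)$, and we also give an anytime strategy whose loss is at most $\Sigma/(n-600K)$ for all $n>600K$, whatever the variances.

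**Keywords:** Bandit Theory, Active Learning, Sequential Estimation

## 1. Introduction

A factory has $K$ production lines and can afford $n$ measurements to certify the average output of each. A steady line needs few measurements and an erratic one needs many, but only the measurements reveal which is which. The inspector must learn the variances while spending the budget.

Antos, Grover and Szepesvári [2] cast this task as a bandit problem. With known variances, arm $k$ would receive the share $\lambda_k=\sigma_k^2/\Sigma$ of the budget, and every mean would be estimated with squared error $\Sigma/n$. The regret $R_n$ of an adaptive strategy is the excess of its largest mean squared error over $\Sigma/n$. They proved a rate $\tilde O(n^{-3/2})$ and conjectured it to be optimal.

Carpentier, Lazaric, Ghavamzadeh, Munos, Auer and Antos [6] introduced the upper-confidence-bound strategy B-AS. For sub-Gaussian arms with parameters $c_1,c_2\ge1$ and $n\ge5K$, their Theorem 2 states, with $\lambda_{\min}=\min_k\lambda_k$,

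$$R_n\le \frac{76400\,c_1(c_2+1)K^2(\log n)^2}{\lambda_{\min}n^{3/2}}+O\Big(\frac{K^7(\log n)^6}{\lambda_{\min}n^{7/4}}\Big).\tag{1}$$

For Gaussian arms and a known bound $\overline\Sigma\ge\max(\Sigma,1/2)$, their Theorem 3 states

$$R_n\le 105\times10^3\,\overline\Sigma K^2(\log n)^2n^{-3/2}.\tag{2}$$

Aznag, Cummings and Elmachtoub [3] and Wei, Zhong and Li [14] later studied the criterion $\mathbb E[\max_k\sigma_k^2/T_{k,n}]$, where $T_{k,n}$ counts the pulls of arm $k$. They obtained bounds of order $n^{-3/2}\sqrt{\log n}$, and [4] gives local lower bounds of order $n^{-3/2}$. That criterion puts the maximum inside the expectation and ignores the dependence between an empirical mean and its sample size. Its lower bounds do not apply to the regret of [2, 6], which is the one studied here.

We prove the following results.

- The strategy MC-AS has regret $\Sigma\Phi/n^2+O(n^{-9/4})$ on every sub-Gaussian instance (Theorem 1). The constant $\Phi$ is explicit, contains no factor $1/\lambda_{\min}$, and can be negative.
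- A safeguarded version has the same expansion and also satisfies (1) for every $n\ge5K$ (Theorem 2).
- The constant $\Sigma\Phi$ is locally minimax optimal around every sub-Gaussian instance, among all allocation strategies (Theorem 3).
- For Gaussian arms, a strategy that needs neither $n$ nor $\overline\Sigma$ has regret at most $1200K\Sigma/n^2$ for all $n\ge1200K$ (Theorem 4). This is optimal up to a universal factor.

Several ideas come from sequential estimation. For a single population with a cost per sample, second-order risk expansions are due to Woodroofe [15] and Martinsek [11]. The latter found that skewness and kurtosis enter the regret and can make it negative; see also [1]. Three-stage sampling is due to Hall [8]. Second-order optimality results for other sequential problems appear in [16, 17]. Our lower bound uses the integration by parts behind the van Trees inequality [7], together with a second-order test variable in the spirit of Bhattacharyya [5].

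## 2. Preliminaries

There are $K\ge2$ arms. Arm $k$ has distribution $\nu_k$, mean $\mu_k$ and variance $\sigma_k^2>0$. Its $i$-th pull returns $X_{k,i}$, and all samples are independent. A strategy $\mathcal A$, possibly randomized, makes $n$ pulls in sequence and pulls each arm at least once. Let $T_{k,t}$ be the number of pulls of arm $k$ after $t$ rounds. As in [2, 6], the output is the empirical mean $\hat\mu_{k,n}$ of all $T_{k,n}$ samples, and

$$L_{k,n}=\mathbb E\big[(\hat\mu_{k,n}-\mu_k)^2\big],\qquad L_n(\mathcal A)=\max_kL_{k,n},\qquad R_n(\mathcal A)=L_n(\mathcal A)-\frac\Sigma n .$$

Here $\Sigma=\sum_k\sigma_k^2$. The optimal static allocation is $N_k=n\lambda_k$.

**Assumption 1 (sub-Gaussian arms, as in [6]).** For some $c_1,c_2>0$, we have $\mathbb P(|X_{k,1}-\mu_k|\ge\epsilon)\le c_2e^{-\epsilon^2/c_1}$ for all $k$ and all $\epsilon>0$.

Integrating this tail gives $\sigma_k^2\le c_1c_2$. Let $Z_{k,i}=(X_{k,i}-\mu_k)/\sigma_k$. The skewness and kurtosis of arm $k$ are $\gamma_k=\mathbb EZ_{k,1}^3$ and $\kappa_k=\mathbb EZ_{k,1}^4$. Define

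$$\phi_k=(1-\lambda_k)\big[5-\kappa_k+(6-2\lambda_k)\gamma_k^2\big],\qquad \Phi=\sum_{k=1}^K\phi_k,\qquad d_k=\phi_k-\lambda_k\Phi .\tag{3}$$

Note that $\sum_kd_k=0$.

In Section 3 and Appendix A, the constants in $O(\cdot)$ and the meaning of "large $n$" depend only on $K$, $c_1$, $c_2$, a positive lower bound on $\min_k\sigma_k^2$, and the exponent $p$ when one appears. The algorithms do not know this lower bound.

## 3. Allocation Strategy Based on Moment Correction

Estimating the variances makes $T_{k,n}$ fluctuate around $N_k$ on the scale $\sqrt n$. Since $L_{k,n}$ is an expectation, a centered fluctuation of this size affects it only at order $n^{-2}$. We will see that it costs arm $k$ the equivalent of $\phi_k$ samples. Moving $d_k$ samples to arm $k$ then equalizes the losses.

### 3.1. The MC-AS Algorithm

> **Moment-Corrected Allocation Strategy (MC-AS).** Input: the budget $n$. Let $m=\lceil n^{3/4}\rceil$.
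>
> **Stage 1.** Pull each arm $m$ times. Let $\tilde\lambda_k$ and $\tilde d_k$ be the values of $\lambda_k$ and $d_k$ for the resulting empirical distributions.
>
> **Stage 2.** Pull arm $k$ another $M_k=\lfloor n\tilde\lambda_k\rfloor-2m$ times. Let $\hat\sigma_k^2$ be the unbiased sample variance of these $M_k$ samples alone. Set
> $$\tau_k=n\,\frac{\hat\sigma_k^2}{\sum_j\hat\sigma_j^2}+\tilde d_k .$$
>
> **Stage 3.** Draw $\omega$ uniformly in $[0,1)$. Pull arm $k$ until its total count is
> $$T_k^\circ=\lfloor\omega+\tau_1+\dots+\tau_k\rfloor-\lfloor\omega+\tau_1+\dots+\tau_{k-1}\rfloor .$$

The algorithm *aborts* if $Km>n$, an empirical variance is zero, some $M_k<2$, or some $T_k^\circ<m+M_k$. It then spends the remaining budget in round-robin order.

Stage 3 is systematic rounding [10]. It gives $\sum_kT_k^\circ=n$ and $|T_k^\circ-\tau_k|<1$, and the average of $T_k^\circ$ over $\omega$ is $\tau_k$. Exact averages matter here, because a single sample changes a loss at order $n^{-2}$.

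### 3.2. Regret Bound and Discussion

We begin with the number of pulls.

**Lemma 1.** *Under Assumption 1 and for large $n$, there is an event $\xi$, with $\mathbb P(\xi^c)=O(n^{-p})$ for every $p$, on which MC-AS does not abort and, for all $k$,*

$$m+M_k=N_k-m+O(n^{2/3}),\qquad T_{k,n}=T_k^\circ=N_k+O(\sqrt n\log n).$$

*Proof.* See Appendix A.2.

**Theorem 1.** *Under Assumption 1, MC-AS satisfies $L_{k,n}=\Sigma/n+\Sigma\Phi/n^2+O(n^{-9/4})$ for every arm $k$. Hence*

$$R_n(\mathcal A_{MC})=\frac{\Sigma}{n^2}\sum_{k=1}^K(1-\lambda_k)\big[5-\kappa_k+(6-2\lambda_k)\gamma_k^2\big]+O(n^{-9/4}).$$

*Proof.* See Appendix A.3.

**Remark 1.** Suppose all arms are translates and rescalings of one symmetric law with kurtosis $\kappa$. Then $\Phi=(5-\kappa)(K-1)$, whatever the variances.

| Shape | $\kappa$ | $\lim n^2R_n/\Sigma$ |
|---|---|---|
| Rademacher | $1$ | $4(K-1)$ |
| Uniform | $9/5$ | $\frac{16}5(K-1)$ |
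| Gaussian | $3$ | $2(K-1)$ |
| $\pm1$ with probability $\frac1{12}$ each, otherwise $0$ | $6$ | $-(K-1)$ |

In the last case MC-AS eventually beats the static allocation that knows the variances, on every arm at once.

**Remark 2.** Since $\gamma_k^2\le\kappa_k-1$, we have $|\Phi|\le5\sum_k\kappa_k$, however small $\lambda_{\min}$ is. This is the effect of the correction: with $\tilde d_k=0$, the same proof gives $n^2R_n\to\Sigma\max_k\phi_k/\lambda_k$.

The experiments of [6] pair a Gaussian arm with a Rademacher arm of share $\lambda_{\min}$, and show the regret of B-AS growing with $1/\lambda_{\min}$. For that pair, $\Phi=4-2\lambda_{\min}$.

### 3.3. A Guarantee for Every Budget

The remainder in Theorem 1 is not uniform as a variance tends to zero. A variant of MC-AS keeps the finite-budget guarantee (1) in that regime too. Let

$$\bar c=c_1(c_2+1),\qquad b=16\sqrt{\bar c}\,\log n,\qquad n'=\lfloor\sqrt n(\log n)^2/11\rfloor .$$

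The *safeguarded* strategy $\mathcal A_S$ pulls each arm twice and then follows the B-AS rule until round $n-n'$. That is, it pulls an arm maximizing $T^{-1}(\hat s+b/\sqrt T)^2$, where $T$ and $\hat s^2$ are the arm's current count and unbiased sample variance.

It then tries to compute the counts $T_k^\circ$ from the samples already collected, treating the first $m$ samples of arm $k$ as Stage 1 and the next $M_k$ as Stage 2. If this succeeds and $T_k^\circ\ge T_{k,n-n'}$ for all $k$, it completes each arm to $T_k^\circ$. Otherwise it finishes in round-robin order.

**Theorem 2.** *Let Assumption 1 hold with known $c_1,c_2\ge1$. Then $R_n(\mathcal A_S)=\Sigma\Phi/n^2+O(n^{-9/4})$. Moreover, for every $n\ge5K$,*

$$R_n(\mathcal A_S)\le\frac{65000\,c_1(c_2+1)K^2(\log n)^2}{\lambda_{\min}n^{3/2}} .$$

*Proof.* See Appendix A.4.

## 4. Lower Bound

A strategy can be tailored to a single instance, so a lower bound must involve a neighborhood. Under Assumption 1 there is $r_0>0$ with $\int e^{2r_0(|x|+x^2)}\nu_k(dx)<\infty$ for all $k$. For $\theta=(\alpha_k,\beta_k)_{k\le K}\in\Theta_0=(-r_0,r_0)^{2K}$, define

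$$\nu_k^\theta(dx)=\exp\big(\alpha_kx+\beta_kx^2-\psi_k(\alpha_k,\beta_k)\big)\,\nu_k(dx),$$

where $\psi_k$ is the normalizer. These perturbations preserve supports, and they map Gaussian arms to Gaussian arms. Write $R_n(\mathcal A;\theta)$, $\Sigma(\theta)$ and $\Phi(\theta)$ for the quantities attached to $\nu^\theta$.

A *bump prior* is a probability density on a closed cube in $\Theta_0$, with center $\theta^0$ and half-width $r$, of the form

$$\pi(\theta)\propto\prod_{i=1}^{2K}\exp\Big(-\frac1{r^2-(\theta_i-\theta_i^0)^2}\Big).$$

**Lemma 2.** *For every bump prior $\pi$ and every sequence of strategies $(\mathcal A_n)$,*

$$\liminf_{n\to\infty}\int\frac{n^2R_n(\mathcal A_n;\theta)}{\Sigma(\theta)}\,\pi(\theta)\,d\theta\ \ge\ \int\Phi(\theta)\,\pi(\theta)\,d\theta .$$

*Proof.* See Appendix B.2.

**Theorem 3.** *Let $\nu$ satisfy Assumption 1. For every nonempty open set $\Theta\subseteq\Theta_0$,*

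$$\lim_{n\to\infty}\ n^2\inf_{\mathcal A}\sup_{\theta\in\Theta}R_n(\mathcal A;\theta)=\sup_{\theta\in\Theta}\Sigma(\theta)\Phi(\theta),$$

*and MC-AS attains the limit. As $\Theta$ shrinks to $\{0\}$, the right-hand side tends to the value of $\Sigma\Phi$ at $\nu$.*

*Proof.* See Appendix B.3.

**Remark.** The infimum includes fully sequential randomized strategies that know $\nu$ and $\Theta$. No unbiasedness or regularity condition is imposed on them. The estimates are the empirical means, as in the definition of the regret.

## 5. Allocation Strategy for Gaussian Distributions

### 5.1. The RS-AS Algorithm

Let $\bar X_{k,i}$ be the mean of the first $i$ samples of arm $k$. The *Residual-Sum Allocation Strategy* (RS-AS) pulls the arms in round-robin order until each has $500$ samples. Afterwards it pulls the arm with the largest index

$$B_{k,t}=\frac1{(T_{k,t}-400)^2}\sum_{i=401}^{T_{k,t}}\frac{i-1}{i}\big(X_{k,i}-\bar X_{k,i-1}\big)^2,$$

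breaking ties by the smallest label. It has no input and no confidence term. Paying for an unknown variance with a fixed number of extra samples is an idea of Simons [13].

### 5.2. Regret Bound and Discussion

**Lemma 3.** *For Gaussian arms and $n>600K$, RS-AS satisfies, for all $k$,*

$$\mathbb E\Big[\frac1{T_{k,n}}\Big]\le\frac1{\lambda_k(n-600K)} .$$

**Theorem 4.** *For Gaussian arms with arbitrary means and positive variances, and every $n>600K$,*

$$L_n(\mathcal A_{RS})\le\frac{\Sigma}{n-600K}.$$

*In particular, $R_n(\mathcal A_{RS})\le1200K\Sigma/n^2$ for $n\ge1200K$.*

*Proof.* Both statements are proved in Appendix C.

**Remark 1.** By Lemma 2, no strategy can guarantee $R_n\le a\Sigma/n^2$ for all Gaussian instances and all large $n$ with $a<2(K-1)$. So the dependence on $n$, $K$ and $\Sigma$ is optimal.

**Remark 2.** RS-AS improves on (2) at every budget $n\ge5K$. For $n<1200K$, each arm has at least $n/(3K)$ samples, so identity (20) below gives $L_n\le3K\Sigma/n$. Together with Theorem 4, this shows $R_n\le104K^{3/2}\Sigma n^{-3/2}$ for all $n\ge5K$.

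## 6. Conclusions and Open Questions

Around every sub-Gaussian instance, the optimal regret is $(\Sigma\Phi+o(1))/n^2$. At this order the shape of a distribution matters only through its skewness and kurtosis. Three questions remain.

- *Unknown budget.* MC-AS uses $n$. Can an anytime strategy attain $\Sigma\Phi$?
- *Uniform Gaussian constant.* The best asymptotic constant valid over all variances at once lies between $2(K-1)$ and $600K$. We have not determined it.
- *Weaker tails.* The definition of $\Phi$ needs only four moments. Are they enough to attain it?

## Appendix A. Regret Bound for the MC-AS Algorithm

### A.1. Basic Tools

Write $Y=O_*(a_n)$ if $\|Y\|_p=O(a_n)$ for every $p<\infty$. Call an event *negligible* if its probability is $O(n^{-p})$ for every $p$. By the Marcinkiewicz–Zygmund inequality, a sum of $j$ centered i.i.d. copies of a fixed polynomial in $Z_{k,1}$ is $O_*(\sqrt j)$.

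For any strategy, $|\hat\mu_{k,n}-\mu_k|\le\max_{i\le n}|X_{k,i}-\mu_k|$, and the 28th moment of this maximum is $O(n)$. Hölder's inequality with exponents $14$ and $14/13$ therefore gives, for any event $E$,

$$\mathbb P(E)=O(n^{-5/2})\quad\Longrightarrow\quad\mathbb E\big[(\hat\mu_{k,n}-\mu_k)^2\,\mathbb I_E\big]=O(n^{-9/4}).\tag{4}$$

The same bound on the maximum controls the loss when $n$ is bounded. So it suffices to prove the expansions for large $n$.

**Lemma 4.** *Let $Z_1,\dots,Z_M$, $M\ge2$, be i.i.d. standardized samples of an arm. Let $S=\sum_iZ_i$, and let $1+u$ be their unbiased sample variance. Then $u=O_*(M^{-1/2})$, $\mathbb Eu=0$, and*

$$\mathbb Eu^2=\frac{\kappa-1}M+O(M^{-3/2}),\qquad\mathbb E[Su]=\gamma,\qquad\mathbb E[Su^2]=O(M^{-1}),$$

$$\mathbb E[(S^2-M)u]=\kappa-3,\qquad\mathbb E[(S^2-M)u^2]=2\gamma^2+O(M^{-1/2}).$$

*Proof.* With $Q=\sum_i(Z_i^2-1)$,

$$u=\frac{Q+1-S^2/M}{M-1}=\frac QM+O_*(M^{-1}).\tag{5}$$

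Expanding the sums gives

$$\mathbb E[SQ]=\mathbb ES^3=M\gamma,\qquad\mathbb E[S^2Q]=M(\kappa-1),\qquad\operatorname{Var}(S^2)=2M^2+M(\kappa-3).$$

The first form in (5) then yields the three exact identities. Similarly,

$$\mathbb EQ^2=M(\kappa-1),\qquad\mathbb E[SQ^2]=O(M),\qquad\mathbb E[(S^2-M)Q^2]=2M^2\gamma^2+O(M).$$

The other claims follow from these and from $u^2=Q^2/M^2+O_*(M^{-3/2})$. ∎

### A.2. Allocation Performance

*Proof of Lemma 1.*

**Step 1. First stage.** Let $\xi_1$ be the event that

$$\Big|\frac1m\sum_{i\le m}Z_{k,i}^j-\mathbb EZ_{k,1}^j\Big|\le n^{-1/3}\qquad\text{for all }k\text{ and }j\le4 .$$

These deviations are $O_*(n^{-3/8})$, so $\xi_1^c$ is negligible by Markov's inequality. Near the true moments, $\tilde\lambda_k$ and $\tilde d_k$ are smooth functions of these empirical moments. Hence on $\xi_1$,

$$\tilde d_k=d_k+O(n^{-1/3}),\qquad M_k=N_k-2m+O(n^{2/3})=N_k\big(1+O(n^{-1/4})\big).\tag{6}$$

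In particular $M_k\ge2$ for large $n$. Also $\sum_k(m+M_k)\le n$, so Stage 2 can be carried out.

**Step 2. Second stage.** Given Stage 1, the sizes $M_k$ are fixed and the Stage 2 samples are fresh. Put $u_k=\hat\sigma_k^2/\sigma_k^2-1$ and

$$\xi=\xi_1\cap\big\{\max_k|u_k|\le n^{-1/2}\log n\big\}.$$

The variables $Z_{k,i}$ and $Z_{k,i}^2-1$ are sub-exponential. By (5) and Bernstein's inequality, $\xi_1\setminus\xi$ has probability $O(e^{-c(\log n)^2})$ for some $c>0$, so it is negligible.

On $\xi$, both $\tau_k$ and $T_k^\circ$ equal $N_k+O(\sqrt n\log n)$. By (6) they exceed $m+M_k$ for large $n$, so the algorithm does not abort. ∎

### A.3. Regret Bound

*Proof of Theorem 1.* Fix an arm $k$ and drop its index. Let $A$ and $S$ be the sums of its standardized samples in Stages 1 and 2. All estimates below are made on $\xi_1$.

**Step 1. Removing the last stage.** On $\xi$, the count $T=T_{k,n}$ is determined before the Stage 3 samples are drawn. Their standardized sum is conditionally centered, with variance $T-m-M$. Thus

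$$\sigma^{-2}\,\mathbb E\big[(\hat\mu_{k,n}-\mu)^2\mathbb I_\xi\big]=\mathbb E\Big[\Big(\frac1T+\frac{(A+S)^2-m-M}{T^2}\Big)\mathbb I_\xi\Big].$$

By Taylor's formula and unbiased rounding, the average of $T^{-j}$ over $\omega$ is $\tau^{-j}+O(n^{-j-2})$ for $j=1,2$. Setting $r=N/\tau$ and using (4), we obtain

$$\frac{N^2L_{k,n}}{\sigma^2}=\mathbb E\Big[\big(Nr+(S^2-M)r^2+2ASr^2+(A^2-m)r^2\big)\mathbb I_\xi\Big]+O(n^{-1/4}).\tag{7}$$

**Step 2. Expanding the allocation.** Let $D=(1-\lambda)u-\sum_{j\ne k}\lambda_ju_j$. Then

$$\frac N{\tau-\tilde d}=\frac{1+\sum_j\lambda_ju_j}{1+u}=1-\frac D{1+u}.$$

On $\xi$ it follows that $r=r_1+O(\epsilon)$ and $r^2=r_2+O(\epsilon)$, where

$$r_1=1-D+Du-\frac{\tilde d}N,\qquad r_2=1-2D+D^2+2Du-\frac{2\tilde d}N,$$

and $\epsilon=\max_j|u_j|^3+\max_j|u_j|/n+n^{-2}=O_*(n^{-3/2})$.

The coefficients of $r$ and $r^2$ in (7) are $O_*(n)$. Replacing $r,r^2$ by $r_1,r_2$ therefore costs $O(n^{-1/2})$. By Cauchy–Schwarz we may then replace $\xi$ by $\xi_1$, since their difference is negligible.

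**Step 3. Computing the moments.** Let $\mathbb E_1$ denote expectation given Stage 1. Under $\mathbb E_1$, the sum $\sum_{j\ne k}\lambda_ju_j$ is centered and independent of $(S,u)$. Lemma 4 and (6) give, uniformly on $\xi_1$,

$$\begin{aligned}
\mathbb E_1[Nr_1]&=N+(1-\lambda)(\kappa-1)-d+O(n^{-1/4}),\\
\mathbb E_1[(S^2-M)r_2]&=-2(1-\lambda)(\kappa-3)+2\gamma^2\big[(1-\lambda)^2+2(1-\lambda)\big]+O(n^{-1/2}),\\
\mathbb E_1[Sr_2]&=-2(1-\lambda)\gamma+O(n^{-1}),\\
\mathbb E_1[r_2]&=1+O(n^{-1}).
\end{aligned}$$

The variables $A$ and $A^2-m$ are centered and $O_*(n^{3/4})$, and $\xi_1^c$ is negligible. By the last two lines, the terms of (7) containing $A$ contribute $O(n^{-1/4})$.

The first two lines add up to $N+\phi_k-d_k+O(n^{-1/4})$. Since $\phi_k-d_k=\lambda_k\Phi$,

$$L_{k,n}=\frac{\sigma_k^2}{N_k^2}\big(N_k+\lambda_k\Phi+O(n^{-1/4})\big)=\frac\Sigma n+\frac{\Sigma\Phi}{n^2}+O(n^{-9/4}).\qquad∎$$

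### A.4. The Safeguarded Strategy

Let $n\ge5K$. Let $\xi_B$ be the event that, for all $k$ and $2\le t\le n$, the sample standard deviation of the first $t$ samples of arm $k$ is within $b/\sqrt t$ of $\sigma_k$. We use two bounds from [6, Lemmas 4 and 6 and Appendix B.3.2, with $\delta=n^{-7/2}$]:

$$\mathbb P(\xi_B^c)\le2Kn^{-5/2},\qquad\mathbb E\big[(\hat\mu_{k,n}-\mu_k)^2\mathbb I_{\xi_B^c}\big]\le7\bar cKn^{-3/2}\log n .\tag{8}$$

The confidence radius used there is at most $b/\sqrt t$. The second bound holds for every strategy, because its proof only uses $(\hat\mu_{k,n}-\mu_k)^2\le\sum_{i\le n}(X_{k,i}-\mu_k)^2$.

*Proof of Theorem 2.*

**Step 1. Counts at round $n_1=n-n'$.** Since $(\log n)^2\le16e^{-2}\sqrt n$, we have $n'\le n/5$. Let $U>0$ be the minimum, over rounds $2K,\dots,n_1$, of the largest index after that round. Work on $\xi_B$.

At the minimizing round, every arm has $\sigma_k^2/T_{k,t}\le U$. If $T_{k,n_1}>2$, the last pull of arm $k$ occurred at count $j=T_{k,n_1}-1$ with an index of at least $U$. Hence

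$$j\le\sqrt{j\sigma_k^2/U}+\frac{2b}{\sqrt U}\le\frac j2+\frac{\sigma_k^2}{2U}+\frac{2b}{\sqrt U}.$$

So for every arm,

$$\frac{\sigma_k^2}U\le T_{k,n_1}\le\frac{\sigma_k^2}U+\frac{4b}{\sqrt U}+2.\tag{9}$$

Summing over $k$ gives $n_1-\Delta\le\Sigma/U\le n_1$, where $\Delta=4Kb\sqrt{n/\Sigma}+2K$. Therefore

$$\lambda_k(n_1-\Delta)\le T_{k,n_1}\le\lambda_kn_1+\Delta.\tag{10}$$

**Step 2. The expansion.** Run $\mathcal A_S$ and MC-AS with the same $(X_{k,i})$ and $\omega$. By (10), $T_{k,n_1}=N_k-\lambda_kn'+O(\sqrt n\log n)$ on $\xi_B$. For large $n$, Lemma 1 then gives $m+M_k\le T_{k,n_1}\le T_k^\circ$ on $\xi\cap\xi_B$. On this event the two strategies return the same estimates. The expansion follows from Theorem 1, (4) and (8).

**Step 3. The finite-budget bound.** Let $\Delta'=\Delta+n'$ and $\Gamma=\bar cK^2(\log n)^2/(\lambda_{\min}n^{3/2})$. From $\Sigma\le K\bar c$ we get $\Sigma\Delta'/(\lambda_{\min}n^2)\le67\Gamma$. On $\xi_B$, (10) gives

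$$\lambda_k(n-\Delta')\le T_{k,n}\le\lambda_kn+\Delta'.$$

Suppose $\Delta'\le n/2$. Given the other arms and $\omega$, the count $T_{k,n}$ is a stopping time for the samples of arm $k$. Wald's second identity at $\min(T_{k,n},\lfloor\lambda_kn+\Delta'\rfloor)$ yields

$$\mathbb E\big[(\hat\mu_{k,n}-\mu_k)^2\mathbb I_{\xi_B}\big]\le\frac{\sigma_k^2(\lambda_kn+\Delta')}{\lambda_k^2(n-\Delta')^2}\le\frac\Sigma n+\frac{10\Sigma\Delta'}{\lambda_kn^2}\le\frac\Sigma n+670\,\Gamma .$$

Suppose instead $\Delta'>n/2$. By (9), $\Sigma/U+4Kb/\sqrt U\ge n_1-2K\ge2n/5$. Hence

$$U\le\bar U:=\max\big(5\Sigma/n,\ 400K^2b^2/n^2\big),$$

and $T_{k,n}\ge\sigma_k^2/\bar U$ on $\xi_B$. Sample means form a reverse martingale, so Doob's $L^2$ inequality bounds the loss on $\xi_B$ by $4\bar U$. Using $\lambda_{\min}\le1/2$ and $n\ge10$,

$$\frac{20\Sigma}n\le\frac{20\Sigma\Delta'}{\lambda_{\min}n^2}\le1340\,\Gamma,\qquad\frac{1600K^2b^2}{n^2}=\frac{409600\,\lambda_{\min}}{\sqrt n}\,\Gamma\le64800\,\Gamma .$$

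In both cases (8) adds at most $7\Gamma$, so $R_n\le65000\,\Gamma$. ∎

## Appendix B. Proof of the Lower Bound

### B.1. Basic Tools

Draw $\theta$ from $\pi$ and run $\mathcal A_n$ on $\nu^\theta$. Let $\mathbf E$ and $\|\cdot\|_p$ refer to this joint law. Write $Y=o_*(1)$ if $\|Y\|_p\to0$ for every $p<\infty$.

The quantities $\mu_k,\sigma_k,\gamma_k,\kappa_k,\lambda_k$ are now smooth functions of $\theta$ on the closure of $\Theta_0$, and $\sigma_k$ and $\lambda_k$ are bounded away from zero there. Put

$$S_k=\sum_{i\le T_{k,n}}Z_{k,i},\qquad Q_k=\sum_{i\le T_{k,n}}(Z_{k,i}^2-1).$$

Given $\theta$, these are terminal values of martingales over the $n$ rounds. They are centered, and they are $O_*(\sqrt n)$ by Burkholder's inequality. Their covariances are

$$\mathbb E_\theta S_k^2=\mathbb E_\theta T_{k,n},\qquad\mathbb E_\theta[S_kQ_j]=\delta_{jk}\gamma_k\mathbb E_\theta T_{k,n},\qquad\mathbb E_\theta[Q_kQ_j]=\delta_{jk}(\kappa_k-1)\mathbb E_\theta T_{k,n}.\tag{11}$$

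The likelihood of the history relative to $\theta=0$ is

$$\Lambda=\exp\sum_k\sum_{i\le T_{k,n}}\big(\alpha_kX_{k,i}+\beta_kX_{k,i}^2-\psi_k\big).$$

All derivatives below are taken with the history held fixed. The vector fields

$$\partial_k=\frac1{\sigma_k}\frac{\partial}{\partial\alpha_k},\qquad\partial_k'=\frac1{\sigma_k^2}\Big(\frac\partial{\partial\beta_k}-2\mu_k\frac\partial{\partial\alpha_k}\Big)$$

satisfy $\partial_k\log\Lambda=S_k$ and $\partial_k'\log\Lambda=Q_k$. Differentiating moments under the integral gives

$$\partial_k\mu_k=\sigma_k,\qquad\partial_k\sigma_k^2=\gamma_k\sigma_k^2,\qquad\partial_k\gamma_k=\kappa_k-3-\tfrac32\gamma_k^2,\qquad\partial_k'\sigma_k^2=(\kappa_k-1)\sigma_k^2 .\tag{12}$$

For a smooth vector field $\mathsf D=\sum_ia_i(\theta)\,\partial/\partial\theta_i$, let $h_{\mathsf D}=\operatorname{div}(\pi a)/\pi$. For a bump prior, $h_{\mathsf D}$ has finite moments of all orders. Integrating $\operatorname{div}(\pi aF\Lambda)$ over the cube, and then over histories, gives

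$$\mathbf E[F\,\mathsf D\log\Lambda]=-\mathbf E[\mathsf DF+h_{\mathsf D}F].\tag{13}$$

There is no boundary term, since $\pi$ vanishes on the boundary. Every $F$ used below is smooth in $\theta$. For fixed $n$, it and its gradient are bounded by a polynomial in the samples, which justifies Fubini's theorem.

### B.2. The Bayesian Bound

*Proof of Lemma 2.* Let $J_n$ be the integral on the left-hand side of the lemma. Pass to a subsequence that realizes the lower limit. We may assume that $J_n$ is bounded above along it.

For each arm $k$, dropping the index and writing $\partial=\partial_k$, $h=h_{\partial_k}$ and $T=T_{k,n}$, define

$$e=S/T,\qquad V=T-N,\qquad W=eV,\qquad\rho=(1-\lambda)\gamma .$$

Then $e=(\hat\mu_{k,n}-\mu)/\sigma$ and $Ne=S-W$. By (12),

$$\partial e=-1-\gamma e/2,\qquad\partial\lambda=\rho\lambda,\qquad\partial V=-\rho N .$$

**Step 1. An exact reduction.** Fix $\theta$. We have $L_n\ge\sum_k\lambda_kL_{k,n}$ and $n^2\lambda_kL_{k,n}/\Sigma=\mathbb E_\theta(S_k-W_k)^2$. Also $\sum_k\mathbb E_\theta S_k^2=n$. Hence

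$$J_n\ge\sum_k\mathbf E[W_k^2-2S_kW_k].$$

Now $\partial W=-V-\gamma W/2-\rho(S-W)$ and $\mathbf E[\rho S]=0$. So (13) with $F=W$ gives

$$\mathbf E[SW]=\mathbf EV-\mathbf E[gW],\qquad\text{where }g=h+\rho-\gamma/2 .$$

Since $\sum_kV_k=0$,

$$J_n\ge\sum_k\mathbf E\big[W_k^2+2g_kW_k\big].\tag{14}$$

The functions $g_k\in L^2(\pi)$ do not depend on $n$. Completing the squares shows that $\|W_k\|_2=O(1)$ for every $k$.

**Step 2. The counts concentrate.** Take $F=WV=eV^2$. Then $SF=TW^2$ and $\partial F=-V^2-\gamma WV/2-2\rho NW$. So (13) gives

$$\mathbf EV^2=\mathbf E\big[TW^2+(h-\gamma/2)WV-2\rho NW\big].$$

Since $T$, $N$ and $|V|$ are at most $n$, Step 1 yields $\|V\|_2=O(\sqrt n)$. The ratio $V/N$ is uniformly bounded and tends to zero in $L^2$. Thus $V/N=o_*(1)$ and $T/N=1+o_*(1)$.

**Step 3. Second moments.** Let

$$\partial^*=\partial_k'-\lambda_k\sum_j\partial_j',\qquad G=\partial^*\log\Lambda=Q_k-\lambda_k\sum_jQ_j .$$

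By (12), $\partial_j'\log\lambda_k=(\delta_{jk}-\lambda_j)(\kappa_j-1)$. Hence $\partial^*N=vN$, where

$$v=v_k=(1-\lambda_k)^2(\kappa_k-1)+\lambda_k\sum_{j\ne k}\lambda_j(\kappa_j-1).$$

We claim that for both $H=G$ and $H=V$, and every smooth function $f(\theta)$ on the closed cube,

$$\mathbf E[fSH/N]\to\mathbf E[f\rho],\qquad\mathbf E[GH/N]\to\mathbf E[v].\tag{15}$$

For $H=G$, this follows from (11) and Step 2 applied to all arms.

For $H=V$, note that $\partial(V/N)=-\rho T/N$ and $\partial^*(V/N)=-vT/N$. Apply (13) with $(\mathsf D,F)=(\partial,fV/N)$ and with $(\mathsf D,F)=(\partial^*,V/N)$. The leading terms are $\mathbf E[f\rho T/N]$ and $\mathbf E[vT/N]$. Every other term is a fixed $L^2$ function of $\theta$ times $V/N$, so its expectation tends to zero.

**Step 4. Fourth moments.** From $\partial Z_{k,i}=-1-\gamma Z_{k,i}/2$ we get

$$\partial S=-T-\gamma S/2,\qquad\partial G=-(1-\lambda)\big(2S+\gamma Q_k+\gamma T\big)-\lambda\rho\sum_jQ_j .$$

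Hence $(\partial S)/N=-1+o_*(1)$, and $(\partial H)/N=-\rho+o_*(1)$ for both $H=G$ and $H=V$. Identity (13) with $F=SGH/N^2$ reads

$$\mathbf E\Big[\frac{S^2GH}{N^2}\Big]=-\mathbf E\Big[\frac{\partial S}N\frac{GH}N+\frac{\partial G}N\frac{SH}N+\frac{\partial H}N\frac{SG}N+(h-2\rho)\frac SN\frac{GH}N\Big].$$

The variables $GH/N$, $SH/N$ and $SG/N$ are bounded in $L^{3/2}$, because $S,G=O_*(\sqrt n)$ and $\|H\|_2=O(\sqrt n)$. Also $(h-2\rho)S/N=o_*(1)$. Hölder's inequality and (15) give

$$\mathbf E[S^2GH/N^2]\to\mathbf E[v+2\rho^2]\qquad\text{for }H\in\{G,V\}.\tag{16}$$

**Step 5. The two terms of (14).** Multiplying $Ne=S-W$ by $V/N$ gives $W=SV/N-WV/N$. By Steps 1 and 2,

$$\|W-SV/N\|_{3/2}\to0 .\tag{17}$$

Let $Y=SG/N$, which is $O_*(1)$. By (16) and (17), both $\mathbf E[WY]$ and $\mathbf EY^2$ tend to $\mathbf E[v+2\rho^2]$. Since $W^2\ge2WY-Y^2$,

$$\liminf\mathbf EW^2\ge\mathbf E[v+2\rho^2].\tag{18}$$

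By (15) and (17), $\mathbf E[fW]\to\mathbf E[f\rho]$ for smooth $f$. As $\|W\|_2$ is bounded, this extends by density to every $f\in L^2(\pi)$, and in particular to $g$.

Identity (13) with $F=\rho$ gives $\mathbf E[h\rho]=-\mathbf E[\partial\rho]$. By (12),

$$\partial\rho=(1-\lambda)\big(\kappa-3-\tfrac32\gamma^2-\lambda\gamma^2\big).$$

Therefore

$$\mathbf E[gW]\to\mathbf E\big[-\partial\rho+\rho^2-\gamma\rho/2\big]=\mathbf E\big[(1-\lambda)(3-\kappa+2\gamma^2)\big].\tag{19}$$

Finally, $\sum_kv_k=\sum_k(1-\lambda_k)(\kappa_k-1)$. Substituting (18) and (19) into (14) gives

$$\liminf J_n\ge\mathbf E\sum_k(1-\lambda_k)\big[\kappa_k-1+2(1-\lambda_k)\gamma_k^2+6-2\kappa_k+4\gamma_k^2\big]=\mathbf E\,\Phi.\qquad∎$$

### B.3. The Minimax Bound

*Proof of Theorem 3.* For any bump prior supported in $\Theta$ and any sequence of strategies, Lemma 2 gives

$$\liminf_n\ n^2\sup_{\theta\in\Theta}R_n(\mathcal A_n;\theta)\ge\frac{\int\Phi\,\pi}{\int\pi/\Sigma}.$$

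As the cube shrinks to its center $\theta^0$, the right-hand side tends to $\Sigma(\theta^0)\Phi(\theta^0)$. Taking the supremum over $\theta^0\in\Theta$ proves the lower bound.

On $\Theta_0$, the integrals $\int e^{r_0x^2}\nu_k^\theta(dx)$ are bounded and the variances are bounded away from zero. So Assumption 1 holds with common constants, and the remainder in Theorem 1 is uniform in $\theta$. This proves the upper bound. ∎

## Appendix C. Regret Bound for Gaussian Distributions

### C.1. Basic Tools

For a Gaussian arm, the variables $\sqrt{(i-1)/i}\,(X_{k,i}-\bar X_{k,i-1})$, $2\le i\le t$, are i.i.d. $\mathcal N(0,\sigma_k^2)$ and independent of $\bar X_{k,t}$. Under RS-AS, the event $\{T_{k,n}=t\}$ depends only on these variables and on the other arms. Thus, as in [12] and [6, Lemma 3],

$$L_{k,n}=\sigma_k^2\,\mathbb E[1/T_{k,n}].\tag{20}$$

Theorem 4 follows at once from (20) and Lemma 3.

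We use two classical bounds.

- *Chernoff's bound.* The quantity $(qe^{1-q})^{s/2}$ bounds $\mathbb P(\chi_s^2\le qs)$ for $q\le1$, and $\mathbb P(\chi_s^2\ge qs)$ for $q\ge1$.
- *Kingman's bound* [9]. A random walk started at $0$, whose i.i.d. steps have mean $-a<0$ and variance $s^2$, has expected supremum at most $s^2/(2a)$.

### C.2. Allocation Performance

*Proof of Lemma 3.* Let $t_j=T_{j,n}-400\ge100$ and $n_0=\sum_jt_j=n-400K$. When arm $j$ has $400+s$ samples, its index is $\sigma_j^2x_j(s)/s^2$, where $x_j$ is a random walk with i.i.d. $\chi_1^2$ steps.

Each step revealed by the algorithm is independent of the steps revealed before it. So the $n_0$ revealed steps, listed in chronological order, are i.i.d. $\chi_1^2$. Let $Y$ be their average. Let $H$ be the maximum, over $0\le\ell\le n_0$, of the sum of the last $\ell$ of them minus $5\ell/4$. Then $n_0Y\sim\chi^2_{n_0}$, and Kingman's bound gives $\mathbb EH\le4$.

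Fix an arm $k$ and write $t=t_k$ and $x=x_k$. In this appendix only, put

$$N=\lambda_k\frac{(n_0-100K)^2}{n_0},\qquad\text{so that}\qquad\lambda_k(n-600K)\le N\le n_0 .$$

**Step 1. A common threshold.** Let $U$ be the minimum of $\max_jB_{j,s}$ over $500K\le s\le n$, and let $s^*$ be the last round attaining it.

If $t_j>100$, arm $j$ had index at least $U$ just before its last pull. Hence $\sqrt U\,(t_j-100)\le\sigma_j\sqrt{x_j(t_j)}$ for every $j$. Summing over $j$ and applying Cauchy–Schwarz gives $U(n_0-100K)^2\le\Sigma n_0Y$.

Let $t^*=T_{k,s^*}-400$. Since $B_{k,s^*}\le U$, we obtain

$$x(t^*)\le Y(t^*)^2/N.\tag{21}$$

After round $s^*$ the largest index stays above $U$, while every arm not pulled since $s^*$ has index at most $U$. By induction, a single arm receives all pulls after round $s^*$. The $\ell=t-t^*$ later steps of arm $k$, if any, are therefore the last $\ell$ revealed steps. So

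$$x(t)-x(t^*)\le H+5\ell/4.\tag{22}$$

**Step 2. A pathwise inequality.** Let $y=Y-1$ and $z_s=(x(s)-s)/N$. Put

$$z=z_{\min(t,\lfloor2N\rfloor)},\qquad\bar z=\max_{0\le s\le2N}|z_s| .$$

We claim that

$$\frac Nt\le1+y-z+3y^2+13\bar z^2+\frac HN+\frac N{t^*}\,\mathbb I\{t^*<N/2\}.\tag{23}$$

The first five terms add up to at least $1+(y-z)+(y-z)^2/2\ge1/2$. This proves (23) when $t>2N$ or $t^*<N/2$.

Otherwise $N/2\le t^*\le t\le2N$. Put $w=N/t^*\le2$ and $z^*=z_{t^*}$. Inequality (21) becomes

$$w-1\le y-z^*w^2=y-z^*-z^*(w-1)(w+1).$$

If $w-1>y-z^*$, then $w-1$ lies between $y-z^*$ and $y-z^*w^2$, so $|w-1|\le|y|+4\bar z$. Whether or not this case occurs,

$$w\le1+y-z^*+3\bar z(|y|+4\bar z)\le1+y-z^*+3y^2+13\bar z^2 .$$

Moreover $N/t=w-N\ell/(tt^*)\le w-\ell/(4N)$, and (22) gives $-z^*\le-z+H/N+\ell/(4N)$. Combining these three inequalities proves (23).

**Step 3. Small counts.** By Chernoff's bound, $\mathbb P(Y>1.2)\le e^{-n_0/114}\le e^{-N/114}$. Since $t^*\ge100$,

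$$\mathbb E\Big[\frac N{t^*}\mathbb I\{Y>1.2\}\Big]\le\frac{Ne^{-N/114}}{100}\le\frac{(228/e)^2}{100N}\le\frac{71}N .$$

Suppose $Y\le1.2$ and $t^*=s$, with $100\le s<N/2$. Then (21) gives $x(s)\le qs$, where $q=1.2s/N<0.6$. The function $q\mapsto q^{-2}(qe^{1-q})^{s/2}$ increases on $(0,0.6]$, and $(0.6e^{0.4})^{1/2}<0.95$. Therefore

$$\frac Ns\,\mathbb P\big(x(s)\le qs\big)\le\frac sN\cdot\frac{1.44}{q^2}\,(qe^{1-q})^{s/2}\le\frac{4s\,(0.95)^s}N .$$

Since $4\sum_{s\ge100}s(0.95)^s<57$, the last term of (23) has expectation at most $128/N$.

**Step 4. Taking expectations.** Given the other arms, $t$ is a stopping time for the walk $x$, so $\mathbb Ez=0$. Also $\mathbb Ey=0$ and $\mathbb Ey^2=2/n_0\le2/N$. Doob's inequality gives $\mathbb E\bar z^2\le16/N$. Thus (23) yields

$$\mathbb E\Big[\frac Nt\Big]\le1+\frac{6+208+4+128}N\le1+\frac{400}N .$$

It follows that $1/\mathbb E[1/t]\ge N^2/(N+400)\ge N-400$. The map $a\mapsto a/(1+400a)$ is concave, so Jensen's inequality applied to $1/t$ gives

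$$\mathbb E\Big[\frac1{T_{k,n}}\Big]=\mathbb E\Big[\frac1{t+400}\Big]\le\frac1{400+1/\mathbb E[1/t]}\le\frac1N\le\frac1{\lambda_k(n-600K)}.\qquad∎$$
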